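\documentclass[10pt]{article}
\usepackage{geometry,hyperref,amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ob}{\omega_{\mathrm{bit}}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\quo}{quo}
\DeclareMathOperator{\rem}{rem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{deff}[lemma]{Definition}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}

\title{A theoretical analysis of when Neural Networks for matrix multiplication and inversion need a Strassen-type algorithm}
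\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}

\noindent
We characterize the number of neurons needed to multiply $n\times n$ matrices to $\ell\geq C\log^4n$ binary digits, for every piecewise polynomial activation function that is not piecewise linear, such as $\ReLU^2$. Up to constant factors in the size and in the number of digits, it is the smaller of $n^2\ell$ and the number of products in the best Strassen-type (bilinear) algorithm of that accuracy. For the lower bound, we extract a bilinear algorithm from any network that spends fewer than $cn^2$ neurons per digit, whatever its depth and weights. For the upper bound, we build a circuit of $O(n^2(\ell+\log^4n))$ exact real additions and multiplications, without division, rounding or branching, which is accurate on the whole unit cube. This upper bound also holds for all smooth non-affine activation functions. We then treat matrix inversion and Galerkin discretizations of elliptic PDEs.

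\vspace{.4cm}
\noindent\textbf{Abbreviated title:} When Neural Networks need Strassen.

\section{Introduction}

The known Neural Networks for multiplying and inverting matrices imitate an algebraic algorithm, with a small subnetwork in place of each scalar product. Kutyniok, Petersen, Raslan and Schneider \cite{KPRS} imitate the classical algorithm and obtain the exponent $3$. Romera and B\'arcena-Petisco \cite{RB} imitate Strassen's algorithm, obtain the exponent $\log_27$ for general activation functions, and ask for the smallest possible network.

Their problem contains two questions. A network may be highly nonlinear and only has to be approximately right, so can it do without fast algebraic algorithms? Conversely, must a very small network contain such an algorithm? We show that both answers are yes, and that the transition between the two regimes takes place at $\Theta(n^2)$ neurons per digit of accuracy.

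\subsection{Our Contribution}

Let $\NN_\varrho(n,\eps)$ be the least number of neurons with activation $\varrho$ that multiply $n\times n$ matrices with entries in $[-1,1]$ with uniform error $\eps=2^{-\ell}$. Let $R_\eps(n)$ be the least number of products in a bilinear algorithm for the same task.

\begin{itemize}
\item \textbf{Optimal size.} If $\varrho$ is piecewise polynomial but not piecewise linear, and $\ell\geq C\log^4n$, Theorem \ref{th:main} gives
\[
c\min\{n^2\ell,\;R_{\sqrt\eps}(n)\}\;\leq\;\NN_\varrho(n,\eps)\;\leq\;C\min\{n^2\ell,\;R_\eps(n)\}.
\]

\item \textbf{A converse to the Strassen construction.} Theorem \ref{th:converse} turns any piecewise polynomial network with $W$ neurons into a bilinear algorithm with $32W$ products, and loses only $O(W/n^2+\log^2n)$ digits. A weaker form holds for $\tanh$, GELU, SiLU and softplus. As a result, one sufficiently small network, for one value of $n$, yields fast Boolean circuits for integer matrices of every size (Corollary \ref{cor:exp}).

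\item \textbf{Nearly quadratic networks.} Theorem \ref{th:circuit} gives networks of size $O(n^2(\ell+\log^4n))$ for every activation that is $C^2$ and non-affine on some interval. Imitating the best known algebraic algorithm gives $n^{9/4+o(1)}$.

\item \textbf{Inversion and PDEs.} Theorem \ref{th:inv} transfers both bounds to matrix inversion, with polylogarithmic dependence on the condition number.
\end{itemize}

We do not determine $R_\eps(n)$ itself. As $\eps\to0$, that is the problem of finding the exponent of matrix multiplication.

\subsection{State of the art}

The closest work is \cite{RB}. Here we review the other related results and identify the ideas that we borrow.

\subsubsection{Strassen-Like Algorithms}

The line of work opened by \cite{S69} has recently led to the bound $\omega\leq9/4$ on the exponent of matrix multiplication \cite{OpenAI,Li}. Bini \cite{Bini} proved that bilinear algorithms with arbitrarily small error have the same exponent as exact ones. If integer division is allowed at unit cost, integer matrices can be multiplied in $O(n^2)$ operations by packing many entries into one long number \cite[Observation 16]{LZ}. We also use packing. Our difficulty is that a continuous network cannot round all real inputs, and one badly rounded entry corrupts a packed number.

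\subsubsection{Neural Networks and Multiplication}

A scalar product costs $O(\ell)$ neurons with $\ReLU$ \cite{Y17} and four neurons with a smooth activation \cite{LTR}. General circuits are compiled into networks in \cite{Kra}. Digit extraction by networks goes back to \cite{BMM}, and it is combined with shifted grids in \cite{Y18} to get uniform estimates in fixed dimension. Sigmoid networks with Boolean inputs exploit products of long numbers in \cite{LRWW}.

Our construction also uses sorting networks \cite{Bat} with relaxed comparators as in \cite{PBKD}, the dyadic treatment of dominance sums \cite{Ben}, and the evaluation of elementary functions by the arithmetic-geometric mean \cite{Brent,BB}.

\subsubsection{Lower Bounds}

Strassen \cite{S73} extracted a bilinear algorithm from any \emph{exact} rational computation by taking second derivatives. This does not apply directly to networks, because their derivatives may be very far from those of the function they approximate. We control derivatives in most directions by counting solutions of equations, in the spirit of \cite{YC}. We then prove a quantitative version of Flanders' argument on spaces of low-rank matrices \cite{Fla}. Finally, we move the remaining directions into Young diagrams, an idea related to the Borel-fixed subspaces of \cite{LM}. We know of no earlier lower bound in terms of tensor rank for networks of unrestricted depth at an explicit finite accuracy.

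\subsubsection{Neural Networks and PDEs}

Inversion networks are applied to parametric PDEs in \cite{KPRS,RB}. For $\ReLU^2$, the bound of \cite{LSZ} is cubic in the dimension of the reduced basis. Sparse linear systems are studied in \cite{DMU}.

\subsection{Outline}

Section \ref{sec:prel} contains the definitions. Section \ref{sec:mult} presents the results on multiplication, Section \ref{sec:inv} those on inversion, and Section \ref{sec:pde} the application to PDEs. Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Linear Algebra}

Throughout, $n\geq2$, $0<\eps\leq1/2$, $\log=\log_2$ and $\ell=\log(1/\eps)$. Constants depend at most on the activation function. For a vector or a matrix, $|\cdot|_\infty$ is the largest modulus of an entry and $|\cdot|$ is the Euclidean norm of the entries. The singular values of $M$ are $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$, and $\|M\|_2=\sigma_1(M)$. The bracket $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. We put
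\[
\QQ_n=\{(A,B)\in\R^{n\times n}\times\R^{n\times n}:\ |A|_\infty,|B|_\infty\leq1\}.
\]

\subsection{Strassen-Type Algorithms}

A bilinear map $T$ has \emph{rank} at most $r$ if $T(A,B)=\sum_{s=1}^rf_s(A)g_s(B)C_s$, with linear forms $f_s,g_s$ and fixed matrices $C_s$. Such a formula is what we call a Strassen-type algorithm with $r$ products. Likewise, a trilinear form has rank at most $r$ if it is a sum of $r$ products of three linear forms.

\begin{deff}
$R_\delta(n)$ is the least rank of a real bilinear map $T$ with $|T(A,B)-AB|_\infty<\delta$ on $\QQ_n$.
\end{deff}

For fixed $n$ and small $\delta$, this number equals the real border rank $\underline R(n)$ of the matrix product. One has $n^\omega\leq\underline R(n)\leq n^{\omega+o(1)}$; see \cite{Bini} and \cite[Chapter 15]{BCS}.

We write $\ob$ for the infimum of those $\tau$ such that Boolean circuits of size $O(m^\tau)$ compute the integer product of two $m\times m$ matrices with entries in $\{0,1\}$. Then $2\leq\ob\leq\omega$.

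\subsection{Neural Networks}

\begin{deff}
A \emph{$\varrho$-network with $W$ neurons} is a map $\Phi$ of the form
\begin{equation}\label{eq:net}
t_s=\alpha_s\big(x,\varrho(t_1),\dots,\varrho(t_{s-1})\big)\quad(1\leq s\leq W),\qquad
\Phi(x)=\alpha_{W+1}\big(x,\varrho(t_1),\dots,\varrho(t_W)\big),
\end{equation}
where the $t_s$ are scalars and the $\alpha_s$ are arbitrary affine maps.
\end{deff}

These are the realizations of the Matrix Neural Networks of \cite{RB} in which $\varrho$ is applied at $W$ positions and the identity at all others.

\begin{remark}\label{rm:weights}
Every useful neuron has a nonzero outgoing weight. Hence our lower bounds also hold for the number of weights, in particular as counted in \cite{KPRS,RB}. When we give an \emph{upper} bound on the number of weights, we allow identity units and, as in \cite{Y17}, connections that skip layers. The number of neurons does not depend on whether layers may be skipped.
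\end{remark}

We consider three conditions on $\varrho:\R\to\R$.

\begin{hyp}\label{h:smooth}
There is an open interval on which $\varrho$ is $C^2$ and not affine.
\end{hyp}

\begin{hyp}\label{h:poly}
The line is a finite union of intervals on each of which $\varrho$ is a polynomial.
\end{hyp}

\begin{hyp}\label{h:pfaff}
The function $\varrho$ is Pfaffian on $\R$. That is, $\varrho(t)$ is a polynomial in $t,f_1(t),\dots,f_r(t)$, where each $f_i$ is analytic and $f_i'$ is a polynomial in $t,f_1,\dots,f_i$.
\end{hyp}

The functions $t^2$ and $\ReLU^k$, $k\geq2$, satisfy Hypotheses \ref{h:smooth} and \ref{h:poly}. The logistic function, $\tanh$, GELU, SiLU and softplus satisfy Hypotheses \ref{h:smooth} and \ref{h:pfaff}.

\begin{remark}\label{rm:compile}
An \emph{arithmetic circuit} has real constants and binary gates $+,-,\times$. Under Hypothesis \ref{h:smooth}, choose $t_0$ in the interval with $\varrho''(t_0)\neq0$. Then, locally uniformly in $t$,
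\[
t^2=\lim_{h\to0}\frac{\varrho(t_0+ht)+\varrho(t_0-ht)-2\varrho(t_0)}{h^2\varrho''(t_0)}.
\]
By polarization, four neurons approximate a product. So a circuit with $S$ gates, $r$ of which multiply two non-constant quantities, is on each compact set a uniform limit of $\varrho$-networks with $4r$ neurons and $O(S)$ weights. In particular, $\NN_\varrho(n,\eps)\leq4R_\eps(n)$.
\end{remark}

\section{Matrix Multiplication Approximation}\label{sec:mult}

Recall that $\NN_\varrho(n,\eps)$ is the least number of neurons of a $\varrho$-network with $|\Phi(A,B)-AB|_\infty\leq\eps$ on $\QQ_n$. We begin by bounding what a network can gain over bilinear algorithms.

\begin{theorem}\label{th:converse}
Let $\Phi$ be a $\varrho$-network with $W$ neurons such that $|\Phi(A,B)-AB|_\infty\leq\eps$ on a subset of $\QQ_n$ of relative volume at least $2^{-n^2}$. Suppose that Hypothesis \ref{h:poly} holds and put $W^\star=W$, or that Hypothesis \ref{h:pfaff} holds and put $W^\star=W^2$. Then
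\[
R_\delta(n)\leq32W\qquad\text{for}\qquad\delta=\eps\cdot2^{C(W^\star/n^2+\log^2n)}.
\]
\end{theorem}

The proof is in Appendix \ref{app:converse}. We find a point at which the mixed second derivative of $\Phi$ is close to the matrix product on three subspaces of codimension less than $n^2/64$. We then remove these linear constraints by giving up half of the rows and columns.

The next result shows that a gain of order $W/n^2$ digits can be achieved without any fast bilinear algorithm.

\begin{theorem}\label{th:circuit}
There is an arithmetic circuit with $O(n^2(\ell+\log^4n))$ gates whose output $P$ satisfies $|P(A,B)-AB|_\infty\leq\eps$ on all of $\QQ_n$. Consequently, under Hypothesis \ref{h:smooth}, some $\varrho$-network with $O(n^2(\ell+\log^4n))$ neurons and weights has the same property.
\end{theorem}

The proof is in Appendix \ref{app:circuit}. We round each input on a differently shifted grid for each of the $n$ outputs that use it, so that it is badly rounded for at most one of them. Then only $O(n^2)$ of the $n^3$ scalar products fail to be integers, which makes the outputs cheap to compute modulo $1$. These residues allow us to unpack a long number whose digits are not integers.

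Combining the two theorems gives our main result.

\begin{theorem}\label{th:main}
Suppose that Hypotheses \ref{h:smooth} and \ref{h:poly} hold. There are $c,C>0$ such that, if $\ell\geq C\log^4n$,
\begin{equation}\label{eq:main}
c\min\{n^2\ell,\;R_{\sqrt\eps}(n)\}\leq\NN_\varrho(n,\eps)\leq C\min\{n^2\ell,\;R_\eps(n)\}.
\end{equation}
The lower bound needs only Hypothesis \ref{h:poly} and $\ell\geq C\log^2n$. For $\ell<C\log^4n$ we have $n^2\leq\NN_\varrho(n,\eps)=O(n^2\log^4n)$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{th:circuit} and Remark \ref{rm:compile}. If $W\leq cn^2\ell$ and $\ell\geq C\log^2n$, with $c$ small and $C$ large, then $\delta\leq\sqrt\eps$ in Theorem \ref{th:converse}. Hence $W\geq R_{\sqrt\eps}(n)/32$, which proves the lower bound in \eqref{eq:main}.

Finally, if $W<n^2$, there is a matrix $Z\neq0$ such that $\langle Z,\Phi\rangle$ is affine. The signed average over the four points $(\pm A,\pm B)$ annihilates affine functions, so $|\langle Z,AB\rangle|\leq\eps\sum|Z_{ij}|$ on $\QQ_n$. This fails for $A_{ij}=\operatorname{sign}Z_{ij}$ and $B=\mathrm I_n$.
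\end{proof}

At the accuracies considered here, an approximate bilinear algorithm gives a true algorithm for integer matrices. The following lemma is proved in Appendix \ref{app:bit}.

\begin{lemma}\label{lm:bit}
If $\log(1/\delta)\geq8\log^2n$, then $R_\delta(n)\geq n^{\ob}/32$.
\end{lemma}

\begin{corollary}\label{cor:exp}
Suppose that Hypothesis \ref{h:smooth} holds.
\begin{enumerate}
\item Under Hypothesis \ref{h:poly}, if $\ell\geq C\log^4n$, then
\[
c\min\{n^2\ell,\;n^{\ob}\}\leq\NN_\varrho(n,\eps)\leq C\min\{n^2\ell,\;n^{\omega+o(1)}\}.
\]
\item Under Hypothesis \ref{h:poly} or \ref{h:pfaff}, if $\ell\geq Cn^4$, then $R_{\sqrt\eps}(n)/32\leq\NN_\varrho(n,\eps)\leq4R_\eps(n)$. In particular, $\lim_{\eps\to0}\NN_\varrho(n,\eps)=n^{\omega+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from Theorem \ref{th:main} and Lemma \ref{lm:bit}. For the lower bound in the second part we may assume $W\leq n^3$. Then $W^\star/n^2\leq n^4$, and Theorem \ref{th:converse} applies with $\delta\leq\sqrt\eps$.
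\end{proof}

Thus, in the first case, the optimal exponent for $n^\beta$ digits lies between $\min\{2+\beta,\ob\}$ and $\min\{2+\beta,\omega\}$.

\begin{remark}
Theorem \ref{th:circuit} concerns expressivity in exact real arithmetic, which is the setting of \cite{KPRS,RB}. Its circuit has polynomial depth and relies on polynomially many digits of its intermediate values. It gives no bound on $\omega$ or $\ob$, and it is not a fast floating-point algorithm.
\end{remark}

\section{Matrix Inversion Approximation}\label{sec:inv}

For $\kappa\geq4$, let $\NN^{\rm inv}_\varrho(n,\kappa,\eps)$ be the least number of neurons of a $\varrho$-network such that $\|\Phi(A)-A^{-1}\|_2\leq\eps$ for every $A\in\R^{n\times n}$ with singular values in $[1/\kappa,1]$.

\begin{theorem}\label{th:inv}
Under Hypothesis \ref{h:smooth}, with $\eps'=\eps^2/(n\kappa^8)$,
\begin{equation}\label{eq:inv}
\NN^{\rm inv}_\varrho(n,\kappa,\eps)\leq C\min\Big\{n^2\big[\ell+\log(\kappa\ell)(\log\kappa+\log^4n)\big],\ \log(\kappa\ell)\,R_{\eps'}(n)\Big\},
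\end{equation}
and the first expression also bounds the number of weights. Under Hypothesis \ref{h:poly}, if $n\geq6$ and $\ell\geq C\log^2n$, then
\[
\NN^{\rm inv}_\varrho(n,\kappa,\eps)\geq c\min\{n^2\ell,\;R_{\eps^{1/3}}(\lfloor n/3\rfloor)\}.
\]
\end{theorem}

The proof, in Appendix \ref{app:inv}, uses the Newton--Schulz iteration and the classical reduction of multiplication to inversion.

\section{Applications to elliptic parametric PDEs}\label{sec:pde}

Let $H$ be a Hilbert space, and consider the problems $b_y(u_y,v)=f(v)$ for all $v\in H$, with parameter $y\in\mathcal Y$. We assume that the bilinear forms are normalized so that
\[
|b_y(u,v)|\leq\|u\|_H\|v\|_H,\qquad b_y(u,u)\geq\kappa^{-1}\|u\|_H^2,
\]
where $\kappa\geq4$. Fix orthonormal vectors $\varphi_1,\dots,\varphi_n$. Put $B_y=(b_y(\varphi_j,\varphi_i))_{i,j}$ and $\mathbf f=(f(\varphi_i))_i$, and let $u_y^n$ be the Galerkin solution.

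\begin{proposition}
Under Hypothesis \ref{h:smooth}, there is a $\varrho$-network $\Phi$, depending only on $n,\kappa,\eps$, with $O(n^2[\ell+\log(\kappa\ell)(\log\kappa+\log^4n)])$ weights, such that
\[
\Big\|u_y^n-\sum_{i=1}^n(\Phi(B_y)\mathbf f)_i\varphi_i\Big\|_H\leq\eps\|f\|_{H'}\qquad\text{for all }y\in\mathcal Y,\ f\in H'.
\]
\end{proposition}

\begin{proof}
The singular values of $B_y$ lie in $[1/\kappa,1]$, the coefficient vector of $u_y^n$ is $B_y^{-1}\mathbf f$, and $|\mathbf f|\leq\|f\|_{H'}$. Apply Theorem \ref{th:inv}.
\end{proof}

So the whole discrete solution operator costs a polylogarithmic number of weights per entry, even when $\kappa$ is polynomial in $n$. Our lower bound concerns general matrices, and a particular family of PDEs may admit smaller networks.

\section{Conclusions}\label{sec:concl}

For activations such as $\ReLU^2$, a network that multiplies matrices has two options. It can spend on the order of $n^2$ neurons per digit, or it can use a Strassen-type algorithm. Once $\ell\geq C\log^4n$, nothing else does better, up to constant factors in the size and in the number of digits.

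Three questions remain. The first is whether \eqref{eq:main} holds for $\tanh$ in the same range; the obstacle is the quadratic exponent in Khovanskii's bound. The second is whether $\ob$ can be replaced by $\omega$ in Lemma \ref{lm:bit}. The third is the optimal number of weights when connections may not skip layers, where our lower bound applies but our nearly quadratic upper bound does not.

\appendix

\section{Proof of Theorem \ref{th:converse}}\label{app:converse}

Put $N=n^2$ and identify $\R^{n\times n}$ with $\R^N$. The measures $dx$ and $dy$ are the uniform probability measures on $[-1,1]^N$. For $M\in\R^{N\times N}$, let
\[
\mu(M)=\det(\mathrm I_N+M^TM)^{1/2}=\prod_i\big(1+\sigma_i(M)^2\big)^{1/2}.
\]
A solution of a square system is \emph{nondegenerate} if the Jacobian is invertible there. We need three lemmas. The first bounds the derivative of a map on the set where the map is small.

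\begin{lemma}\label{lm:volume}
Let $f:\R^N\to\R^N$ be smooth and let $D\geq1$. Suppose that, for every $j\geq1$, each system obtained by fixing $N-j$ variables and prescribing the values of $j$ components of $f$ has at most $D$ nondegenerate solutions. Then
\[
\int_{\{|f|_\infty\leq1\}}\mu(f'(x))\,dx\leq4^ND.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\mu(M)^2$ is the sum of the squares of all minors of $M$, including the empty minor $1$. Hence $\mu(M)$ is at most the sum of their moduli, and there are $\binom{2N}{N}\leq4^N$ of them. For a minor of order $j\geq1$, fix the other $N-j$ variables. By the area formula, the normalized integral of its modulus is at most $2^{-j}D\operatorname{vol}([-1,1]^j)=D$.
\end{proof}

The second lemma finds large subspaces on which a whole linear family of matrices is small.

\begin{lemma}\label{lm:flanders}
Let $v\mapsto E_v$ be a linear map from $\R^N$ to $\R^{N\times N}$, let $\KK$ be a solid ellipsoid centered at $0$, and let $1\leq k\leq N$ and $\eta>0$. Suppose that the mean of $\mu(E_v)$ over $\KK$ is at most $\eta^k/(2\cdot4^N)$. Then there are subspaces $U,Z$ of codimension less than $k$ such that
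\[
|z^TE_vu|\leq5N^2\eta\,|u|\,|z|\qquad(u\in U,\ v\in\KK,\ z\in Z).
\]
\end{lemma}

\begin{proof}
Homogeneous polynomials of degree $j\leq N$ form a rotation-invariant space of dimension at most $4^N$. On the unit sphere with its probability measure, the diagonal of the reproducing kernel of this space is constant and equal to the dimension. Thus $\|p\|_{L^\infty}^2\leq4^N\|p\|_{L^2}^2\leq4^N\|p\|_{L^\infty}\|p\|_{L^1}$. The mean of $|p|$ on the ball is $N/(N+j)\geq1/2$ times its mean on the sphere. After a linear change of variables, $\max_\KK|p|$ is at most $2\cdot4^N$ times the mean of $|p|$ on $\KK$.

Apply this to the minors of order $j$ of $E_v$ in arbitrary orthonormal bases. They are bounded by $\mu(E_v)$, so
\[
m_j:=\max_{v\in\KK}\sigma_1(E_v)\cdots\sigma_j(E_v)\leq\eta^k.
\]
Since $m_0=1$ and $m_k\leq\eta^k$, there is a least $j\in\{0,\dots,k-1\}$ with $m_{j+1}\leq\eta m_j$, and for it $m_j>0$. Let $v_0$ attain $m_j$. Let $U$ and $Z$ be the orthogonal complements of the first $j$ right and left singular vectors of $E_{v_0}$.

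Take unit vectors $u\in U$, $z\in Z$, and take $v\in\KK$. First,
\[
|z^TE_{v_0}u|\leq\sigma_{j+1}(E_{v_0})\leq m_{j+1}/m_j\leq\eta.
\]
Let $q(t)$ be the minor of $E_{v_0+t(v-v_0)}$ on those $j$ pairs of singular vectors, and let $p(t)$ be the minor obtained by appending $u$ and $z$. On $[0,1]$ we have $|q|\leq m_j$ and $|p|\leq m_{j+1}$. Markov's inequality for polynomials gives $|q'(0)|\leq2N^2m_j$ and $|p'(0)|\leq2N^2m_{j+1}$. The matrix defining $p(0)$ is diagonal, so
\[
p'(0)=m_j\,z^TE_{v-v_0}u+q'(0)\,z^TE_{v_0}u.
\]
Hence $|z^TE_{v-v_0}u|\leq4N^2\eta$, and the claim follows.
\end{proof}

The third lemma removes linear constraints at the price of a few rows and columns.

\begin{lemma}\label{lm:young}
Let $a,b,c\leq n$, and let $h$ be a trilinear form of rank at most $W$ on $\CC^{a\times b}\times\CC^{b\times c}\times\CC^{c\times a}$. Suppose that, for some subspaces $U,V,Z$,
\begin{equation}\label{eq:tri}
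|h(u,v,z)-\tr(uvz)|\leq\xi\,|u|\,|v|\,|z|\qquad\text{on }U\times V\times Z.
\end{equation}
Let $k=\operatorname{codim}U\geq1$, and assume that $s=\lfloor\sqrt k\rfloor<\min\{a,b\}$. Then \eqref{eq:tri} holds in the format $(a-s,b-s,c)$, with $2N^2\xi$ in place of $\xi$, for a form of rank at most $W$ and subspaces $U',V',Z'$ with
\[
\operatorname{codim}U'\leq k/4,\qquad\operatorname{codim}V'\leq\operatorname{codim}V,\qquad\operatorname{codim}Z'\leq\operatorname{codim}Z.
\]
\end{lemma}

\begin{proof}
Write $U=\ker M$, where $M$ is a $k\times ab$ matrix with orthonormal rows. Its maximal minors are the coordinates of a unit vector $\zeta\in\bigwedge^k(\CC^a\otimes\CC^b)$.

We use skew Howe duality \cite[Section 4.1]{Howe}. Under $\mathrm U(a)\times\mathrm U(b)$, this exterior power is an orthogonal sum of pairwise inequivalent irreducible spaces $X_\lambda$. They are indexed by the Young diagrams $\lambda$ with $k$ boxes in the $a\times b$ rectangle, and $X_\lambda$ contains $e_\lambda=\bigwedge_{(i,j)\in\lambda}e_i\otimes e_j$. By Schur orthogonality,
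\[
\sum_\lambda\dim X_\lambda\int|\langle g\zeta,e_\lambda\rangle|^2\,dg=1,\qquad\text{while}\qquad\sum_\lambda\dim X_\lambda\leq N^k.
\]
So $|\langle g\zeta,e_\lambda\rangle|\geq N^{-k/2}$ for some $g$ and $\lambda$. The substitutions $(u,v,z)\mapsto(PuQ,Q^{-1}v,zP^{-1})$, with $P,Q$ unitary, preserve ranks, norms and $\tr(uvz)$. We may therefore assume that the columns of $M$ indexed by $\lambda$ form a matrix $M_\lambda$ with $|\det M_\lambda|\geq N^{-k/2}$.

All singular values of $M_\lambda$ are at most $1$, so at most $k/4$ of them are below $N^{-2}$. Let $Y\subset\CC^k$ be the span of the left singular vectors belonging to the others. Regard a matrix $u\in\CC^{(a-s)\times(b-s)}$ as a lower right block padded with zeros, and put
\[
U'=\{u:Mu\in Y\},\qquad Lu=u-M_\lambda^{-1}Mu,
\]
where the correction is placed in the entries indexed by $\lambda$. Then $Lu\in U$, and $|Lu|\leq2N^2|u|$ for $u\in U'$.

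Each box $(i,j)\in\lambda$ satisfies $ij\leq k$, so $i\leq s$ or $j\leq s$. Let $V'$ consist of the elements of $V$ whose first $s$ rows vanish, and $Z'$ of the elements of $Z$ whose first $s$ columns vanish. For these, $\tr((Lu)vz)=\tr(uvz)$. The form $h(Lu,v,z)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
We write $x,y$ for the two input matrices and proceed in four steps.

\textbf{Step 1:} Counting solutions. Under Hypothesis \ref{h:poly}, split the inputs according to the polynomial piece in which each $t_s$ lies. There are $2^{O(W)}$ classes. Choose a class that meets the set of accurate inputs in the largest measure, and replace the activation of neuron $s$ by the corresponding polynomial $\varrho_s$. Under Hypothesis \ref{h:pfaff}, put $\varrho_s=\varrho$. In both cases the resulting network, still called $\Phi$, is smooth. Put
\[
g(x,y)=\frac{\Phi(x,y)-xy}{\eps},\qquad J(x,y)=\partial_yg(x,y),\qquad\Omega=\{(x,y)\in\QQ_n:|g|_\infty\leq1\}.
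\]
The measure of $\Omega$ is at least $2^{-O(W+N)}$.

We claim that the maps $y\mapsto g(x,y)$, for fixed $x$, and $x\mapsto J(x,y)v$, for fixed $y,v$, satisfy the assumption of Lemma \ref{lm:volume} with $D=2^{O(W^\star+N)}$. Introduce as extra unknowns the $t_s$ and their derivatives $\dot t_s$ in the direction $(0,v)$. They are determined by \eqref{eq:net} and by equations expressing $\dot t_s$ linearly in $v$ and in the $\varrho_r'(t_r)\dot t_r$, $r<s$. The Jacobian of these equations in the extra unknowns is unitriangular, so nondegenerate solutions remain nondegenerate. The terms $xy$ and $xv$ are affine in the free variables. We obtain a square system of $q\leq N+2W$ equations.

Under Hypothesis \ref{h:poly}, these equations are polynomial of bounded degree, and B\'ezout's theorem proves the claim. Under Hypothesis \ref{h:pfaff}, they have bounded degree $\beta$ in the unknowns and in a Pfaffian chain of length $r=O(W)$ and bounded degree $\alpha$. Khovanskii's theorem \cite{Kho} bounds the number of nondegenerate real solutions by $2^{r(r-1)/2}\beta^q(r\alpha+q\beta)^r=2^{O(W^2+N)}$.

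Fix $G=2^{O(W^\star+N)}$ such that $G\geq2\cdot4^ND$ and $\Omega$ has measure at least $2/G$.

\textbf{Step 2:} Choosing a point. Lemma \ref{lm:volume} in the variable $y$ gives $\int_\Omega\mu(J)\,dx\,dy\leq G$. Hence the set $\Omega'\subset\Omega$ where $\mu(J)\leq G^2$ has measure at least $1/G$. Define
\[
\KK(x,y)=\{v:|v|^2+|J(x,y)v|^2\leq1\},\qquad E_v(x,y)=\partial_x\big(J(x,y)v\big).
\]
Normalize $dv$ so that the unit ball has measure $1$. The ellipsoid $\KK$ lies in that ball and has measure $1/\mu(J)$. For fixed $y$ and $v$, apply Lemma \ref{lm:volume} to $x\mapsto J(x,y)v$, and then integrate in $y$ and $v$. This gives
\[
\int_{\Omega'}\int_{\KK(x,y)}\mu(E_v(x,y))\,dv\,dx\,dy\leq G.
\]
So at some point of $\Omega'$ the inner integral is at most $G^2$, and the mean of $\mu(E_v)$ over $\KK$ is at most $G^4$. We fix this point.

\textbf{Step 3:} An algorithm on subspaces. Let $k=\lceil N/64\rceil$ and $\eta=G^{5/k}=2^{O(W^\star/N+1)}$. Lemma \ref{lm:flanders} provides subspaces $U$ and $Z$. Since $\mu(J)\leq\eta^k$, we have $1+\sigma_k(J)^2\leq\eta^2$. Thus $\KK$ contains the ball of radius $1/\eta$ in a subspace $V$ of codimension $k-1$.

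Let $T(u,v)=\partial_x\partial_y\Phi[u,v]$ at the chosen point. Since $\eps E_vu=T(u,v)-uv$,
\[
|\langle z,T(u,v)-uv\rangle|\leq5N^2\eta^2\eps\,|u|\,|v|\,|z|\qquad\text{on }U\times V\times Z,
\]
and all three codimensions are less than $n^2/64$. Moreover, $T$ has rank at most $W$. Indeed, writing $\partial_u,\partial_v$ for the two directional derivatives,
\[
\partial_u\partial_v\varrho_s(t_s)=\varrho_s''(t_s)(\partial_ut_s)(\partial_vt_s)+\varrho_s'(t_s)\,\partial_u\partial_vt_s.
\]
By induction, every mixed derivative in \eqref{eq:net} is a linear combination of the $W$ products $(\partial_ut_s)(\partial_vt_s)$.

\textbf{Step 4:} Removing the subspaces. After transposing $z$ and complexifying, we have \eqref{eq:tri} with $a=b=c=n$ and $\xi=40N^2\eta^2\eps$. Apply Lemma \ref{lm:young} until $U$ is the whole space. Then use the cyclic symmetry of the trace to do the same for $V$ and $Z$. This takes $O(\log n)$ applications.

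Each subspace removes fewer than $\frac n8(1+\frac12+\frac14+\cdots)=\frac n4$ indices from two of the three dimensions. So all dimensions stay above $n/2$, and the lemma is always applicable. Restricting to $m=\lceil n/2\rceil$, we obtain \eqref{eq:tri} for all $m\times m$ matrices, with $\xi=\eps\cdot2^{O(W^\star/N+\log^2n)}$.

On real arguments, the real part of a product of three complex linear forms is a sum of four real products. This gives a real bilinear map of rank at most $4W$ with error at most $m^2\xi$ on $\QQ_m$. An $n\times n$ product splits into eight such products, with total rank at most $32W$ and error at most $2m^2\xi$.
\end{proof}

\section{Proof of Theorem \ref{th:circuit}}\label{app:circuit}

Complex numbers are represented by pairs of reals. We write $e(y)=\exp(2\pi\mathrm iy)$, and $\Log$ is the principal natural logarithm. We first record division-free versions of some classical iterations.

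\begin{lemma}\label{lm:elem}
Let $\nu,K\geq2$.
\begin{enumerate}
\item On $|z-1|\leq1/4$, an arithmetic circuit with $O(\log^2\nu)$ gates approximates $\Log z$ within $2^{-\nu}$.
\item On $[-K,K]$, an arithmetic circuit with $O(\log K+\log^3(\nu+\log K))$ gates approximates $e(y)$ within $2^{-\nu}$.
\item An arithmetic circuit with $O(\log(K\nu))$ gates computes a polynomial $\Theta:[-K-1,K+1]\to[0,1]$ with Lipschitz constant $(K\nu)^{O(1)}$, such that $\Theta(s)\leq2^{-\nu}$ for $s\leq0$ and $\Theta(s)\geq1-2^{-\nu}$ for $s\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $|w-1|\leq1/2$, iterate $v\mapsto v(3-wv^2)/2$ from $v=1$. The residual $r=1-wv^2$ becomes $r^2(3+r)/4$. Hence $w^{-1/2}$, and with it $\sqrt w$ and $1/w$, costs $O(\log t)$ gates at accuracy $2^{-t}$.

Let $\Delta=\{|z-1|\leq1/3\}$ and let $t$ be large. For real $z\in\Delta$, consider
\[
a_0=1,\quad b_0=2^{-t}z,\qquad a_{j+1}=(a_j+b_j)/2,\quad b_{j+1}=\sqrt{a_jb_j}.
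\]
The common limit $a_\infty$ satisfies $\pi/(2a_\infty)=\ln(4/b_0)+O(b_0)$ \cite[Chapters 1 and 7]{BB}. The ratios $r_j=b_j/a_j$ satisfy $r_{j+1}\geq\sqrt{r_j}$ and $1-r_{j+1}\leq(1-r_j)^2$. So $1-r_J\leq2^{-2t}$ for some $J=O(\log t)$ independent of $z$.

Divide $a_j,b_j$ by their values $\bar a_j,\bar b_j$ at $z=1$, and call the quotients $x_j,y_j$. Then $x_0=1$, $y_0=z$, $x_{j+1}$ is a fixed convex combination of $x_j$ and $y_j$, and $y_{j+1}=\sqrt{x_j}\sqrt{y_j}$. Both $\Delta$ and $\Log\Delta$ are convex, so these recursions define holomorphic maps from $\Delta$ to itself. The function
\[
\frac{\pi}{2\bar a_Jx_J(z)}-\ln2^{t+2}+\Log z
\]
is $O(t)$ on $\Delta$ and $O(2^{-t})$ on its real diameter. By the two-constants theorem on each half-disc, it is $O(t2^{-\gamma t})$ on $|z-1|\leq1/4$, for an absolute $\gamma>0$. The $J$ steps cost $O(\log t)$ gates each, and they amplify the errors in the roots by at most $2^{O(J)}=t^{O(1)}$. It suffices to take for $t$ a large multiple of $\nu$.

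(2) For $|w|\leq1/16$, iterate $z\mapsto z(1+w-\Log z)$ from $z=1$, computing $\Log$ within $2^{-t}$, $t\geq6$. The error $d=|w-\Log z|$ becomes at most $d^2+2^{1-t}$. It stays at most $1/16$, so $|z-1|\leq1/4$ throughout. Thus $\exp(w)$ is found within $O(2^{-t})$ with $O(\log^3t)$ gates. Take $w=2\pi\mathrm iy/2^s$ with $s=\lceil\log K\rceil+7$, and square $s$ times. Each squaring at most triples the error, so $t=\nu+2s+O(1)$ suffices.

(3) The polynomial $p(t)=(3t-t^3)/2$ is an odd increasing map of $[-1,1]$ onto itself, with $|p'|\leq3/2$. It satisfies $p(t)\geq11t/8$ on $[0,1/2]$ and $1-p(t)\leq\frac32(1-t)^2$. Take $\Theta(s)=\frac12+\frac12p^{\circ j}\big(\frac{s-1/2}{K+2}\big)$, where $p^{\circ j}$ is the $j$-th iterate and $j=O(\log K+\log\nu)$ is large enough.
\end{proof}

A \emph{soft step} is any function $\theta:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. An \emph{ideal circuit} has arithmetic gates, gates for one soft step $\theta$, and \emph{transcendental gates} $e$ and $\Log$. The latter is only applied on $|z-1|\leq1/8$. Our ideal circuits will be correct for every choice of $\theta$.

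A \emph{list of length $m$} for a function $Z:\Z\to\CC$ consists of $m$ pairs of a real \emph{key} $\kappa_a$ and a complex \emph{value} $w_a$, such that
\[
w_a\neq0\ \Longrightarrow\ \kappa_a\in\Z,\qquad Z(o)=\sum_{a:\,\kappa_a=o}w_a\quad(o\in\Z).
\]
A key is thus free to move between integers while its value is zero.

\begin{lemma}\label{lm:lookup}
There is an ideal circuit with $O(m\log^2(2m))$ gates, none of them transcendental, which receives a list of length at most $m$ for $Z$ and $m$ real queries. For each integer query $\sigma$ it returns $\sum_{o<\sigma}Z(o)$, regardless of the other queries. For every query, the answer has modulus at most $\sum_a|w_a|$.

If keys and queries are bounded by $K\geq1$, then the arguments of $\theta$ are $O(K\log^2(2m))$, and all other quantities are $O(K+\sum_a|w_a|)$.
\end{lemma}

\begin{proof}
Append each query $\sigma$ to the list, with key $\sigma-1/2$ and value $0$. Take Batcher's sorting network \cite{Bat}, which has depth $d=O(\log^2(2m))$, and put $\delta=1/(10d)$. Replace each comparator by
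\[
(s,t)\longmapsto\big((1-\tau)s+\tau t,\ \tau s+(1-\tau)t\big),\qquad\tau=\theta((s-t)/\delta).
\]
Run this on the keys. Each layer acts by a doubly stochastic matrix, and we let $P$ be the product of these matrices.

A modified comparator acts exactly unless its inputs are within $\delta$ of each other. Since exact comparators are $1$-Lipschitz in the maximum norm, the $r$-th output key is within $d\delta$ of the $r$-th smallest key $\kappa_{(r)}$. Also, a nonzero matrix entry in one layer only links keys that differ by at most $\delta$. Therefore
\begin{equation}\label{eq:sort}
P_{ra}\neq0\ \Longrightarrow\ |\kappa_{(r)}-\kappa_a|\leq2d\delta=1/5.
\end{equation}
Let $\Sigma_{rr'}=[r'<r]$. We compute $P^T\Sigma Pw$ by one forward pass, prefix sums, and one backward pass. The entry
\[
(P^T\Sigma P)_{aa'}=\sum_{r'<r}P_{ra}P_{r'a'}
\]
lies in $[0,1]$. By \eqref{eq:sort}, it equals $[\kappa_{a'}<\kappa_a]$ whenever $|\kappa_a-\kappa_{a'}|\geq1/2$. This covers every pair formed by an integer query and a nonzero value. The size bounds follow because the passes only take convex combinations.
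\end{proof}

By taking differences, the same lemma evaluates $Z$ at integers and sums it over intervals with integer endpoints.

\begin{proof}[Proof of Theorem \ref{th:circuit}]
If $\ell>n$, the classical algorithm suffices, so we assume $\ell\leq n$. Matrix indices run over $\{0,\dots,n-1\}$. Steps 1 to 5 build an ideal circuit, and Step 6 converts it into an arithmetic one.

\textbf{Step 1:} Rounding. Fix a real trigonometric polynomial $g$ of period $1$ with $|g|\leq1/2$, and with $|g(y)-y|\leq1/100$ for $|y|\leq1/3$. Given $y$, put
\[
w=e(y-g(y)),\qquad w'=1+(w-1)\,\theta(2-128|w-1|^2),\qquad\rd(y)=y-g(y)-\frac{\operatorname{Im}\Log w'}{2\pi}.
\]
We always have $|w'-1|\leq1/8$ and $|\rd(y)-y|\leq1$. If $y$ is within $1/3$ of an integer, then $|w-1|\leq2\pi/100$, so $w'=w$ and $\rd(y)$ is that integer. Define
\[
m_0(y)=\rd(y),\quad m_1(y)=\rd(y-\tfrac12),\quad\lambda_0(y)=\theta(\tfrac12+\cos2\pi y),\quad\lambda_1(y)=1-\lambda_0(y).
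\]
If $\lambda_0(y)\neq0$, then $m_0(y)$ is the nearest integer to $y$. If $\lambda_1(y)\neq0$, then $m_1(y)=\lfloor y\rfloor$. In all cases $|m_c(y)-y|\leq2$.

For a fixed integer $1\leq s\leq n$, put
\[
\quo_s(m)=\sum_{c=0,1}\lambda_c(m/s)\Big(m_c(m/s)-\theta\big(s\,m_c(m/s)-m\big)\Big),\qquad\rem_s(m)=m-s\quo_s(m).
\]
For integer $m$, these are the quotient and remainder of $m$ by $s$. For every real $m$ we have $|\rem_s(m)|\leq3s$. All functions of this step use $O(1)$ gates.

\textbf{Step 2:} A different grid for each output. For real $y$ and $c=0,1$, put
\[
d_c=\quo_n(m_c(y)),\qquad p_c=\rem_n(m_c(y)),\qquad r_0=\rem_n(m_0(y)-1),\qquad r_1=p_1.
\]
For $0\leq j<n$ define
\begin{equation}\label{eq:q}
q_j(y)=\sum_{c=0,1}\lambda_c\big(d_c+[j<p_c]\big),\qquad\chi_j(y)=\sum_{c=0,1}\lambda_c\,[j=r_c].
\end{equation}
When $\lambda_c\neq0$, the numbers $p_c,r_c$ lie in $\{0,\dots,n-1\}$, and $d_c+[j<p_c]=\lceil(m_c-j)/n\rceil$. Hence $|q_j(y)-y/n|\leq2$.

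If $q_j(y)$ is not an integer, then both $\lambda_c$ are nonzero and the two ceilings differ. This forces $m_0=m_1+1$ and $j\equiv m_1\pmod n$, so $r_0=r_1=j$. Therefore
\begin{equation}\label{eq:sparse}
q_j(y)\notin\Z\ \Longrightarrow\ \chi_j(y)=1.
\end{equation}
Both functions in \eqref{eq:q} are computed from $(y,j)$ with $O(1)$ gates, using $\theta(p_c-j)$ and $\theta(1-(r_c-j)^2)$ for the brackets.

Let $L=\lceil16n/\eps\rceil$, $a_{ik}=nLA_{ik}$ and $b_{kj}=nLB_{kj}$. We shall compute exactly the real numbers
\[
F_{ij}=\sum_kq_j(a_{ik})\,q_i(b_{kj})
\]
and return $F_{ij}/L^2$. They satisfy
\begin{equation}\label{eq:F}
|F_{ij}/L^2-(AB)_{ij}|\leq8n/L\leq\eps/2,\qquad|F_{ij}|\leq Q/200,\qquad\text{where }Q=200n(L+2)^2.
\end{equation}

\textbf{Step 3:} The outputs modulo $1$. For each $k$, define
\[
Z_k(ni+j)=e\big(q_j(a_{ik})q_i(b_{kj})\big)-1\qquad(0\leq i,j<n),
\]
and let $Z_k$ vanish at all other integers. By \eqref{eq:sparse}, $Z_k(ni+j)=0$ unless $\chi_j(a_{ik})=1$ or $\chi_i(b_{kj})=1$. Thus
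\[
Z_k(ni+j)=\Big(\chi_j(a_{ik})+\chi_i(b_{kj})\big(1-\chi_j(a_{ik})\big)\Big)Z_k(ni+j).
\]
It follows that these $4n$ pairs form a list for $Z_k$:
\begin{itemize}
\item for each $i$ and $c$, with $j=r_c(a_{ik})$, the key $ni+j$ and the value $\lambda_c(a_{ik})Z_k(ni+j)$;
\item for each $j$ and $c$, with $i=r_c(b_{kj})$, the key $ni+j$ and the value $\lambda_c(b_{kj})(1-\chi_j(a_{ik}))Z_k(ni+j)$.
\end{itemize}
To compute the values we need $b_{kj}$ or $a_{ik}$ at a variable index. We obtain them by applying Lemma \ref{lm:lookup} to the lists $(j,b_{kj})_j$ and $(i,a_{ik})_i$, and then we run the circuits of Step 2. If a variable index is not in $\{0,\dots,n-1\}$, its factor $\lambda_c$ is zero, so the value is correctly computed as zero.

Now suppose that we have lists for $Z'$ and $Z''$, and that $|1+Z'|=1$ everywhere. We have
\[
(1+Z')(1+Z'')-1=Z'+(1+Z')Z''.
\]
A list for this function is obtained by evaluating $Z'$ at the keys of the second list, multiplying the values of that list by $1+Z'$, and concatenating the two lists. Zero values stay zero, and the moduli of the values do not change, so they stay at most $2$.

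Merge the lists for $Z_0,\dots,Z_{n-1}$ in this way along a balanced binary tree. Each of its $O(\log n)$ levels has total length at most $4n^2$. At the root, the function takes the value $e(F_{ij})-1$ at $ni+j$. One more use of Lemma \ref{lm:lookup} gives all the numbers $e(F_{ij})$. This step uses $O(n^2\log^3n)$ gates, of which $O(n^2)$ are transcendental.

\textbf{Step 4:} Packing the rows. We compute $D_i=\sum_jQ^{-j}F_{ij}$. Put $w_0=\lambda_0$, $w_1=\lambda_1$, $w_2=\lambda_0d_0+\lambda_1d_1$ and $p_2=n$. Then $q_j(y)=\sum_{c=0}^2w_c(y)[j<p_c(y)]$, and $p_c\in\{0,\dots,n\}$ whenever $w_c\neq0$. Therefore
\[
D_i=\sum_{k,c}w_c(a_{ik})\,S_k\big(i,p_c(a_{ik})\big),\qquad
S_k(i,\sigma)=\sum_{j,c}Q^{-j}w_c(b_{kj})\,[j<\sigma]\,[i<p_c(b_{kj})].
\]
For each $k$ we need $3n$ values of $S_k$, and only those with $\sigma\in\{0,\dots,n\}$ have to be correct.

For integers $0\leq i,p\leq n$, consider the highest binary digit in which they differ. This shows that
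\[
[i<p]=\sum_{0\leq h\leq\log n}[i_h\text{ is even}]\,\big[\lfloor p/2^h\rfloor=i_h+1\big],\qquad i_h=\lfloor i/2^h\rfloor.
\]
For each $k$ and $h$, form the list of length $3n$, indexed by $(j,c)$, with keys $n\quo_{2^h}(p_c(b_{kj}))+j$ and values $Q^{-j}w_c(b_{kj})$. When $i_h$ is even, the contribution of $h$ to $S_k(i,\sigma)$ is the sum of the values whose keys satisfy
\[
n(i_h+1)\leq\kappa<n(i_h+1)+\sigma.
\]
Here $i_h$ is a constant of the circuit, and Lemma \ref{lm:lookup} returns all these sums together. This step uses $O(n^2\log^3n)$ gates, of which $O(n^2\log n)$ are transcendental. Those inside $\quo_{2^h}$ have arguments of size $O(n)$.

\textbf{Step 5:} Unpacking. Let $D_{i,j}=\sum_{j'\geq j}Q^{j-j'}F_{ij'}$, so that $D_{i,0}=D_i$. By \eqref{eq:F}, the tail $\tau=D_{i,j}-F_{ij}$ satisfies $|\tau|\leq1/100$. Hence
\[
\tau=\frac1{2\pi}\operatorname{Im}\Log\Big(e(D_{i,j})\,\overline{e(F_{ij})}\Big),\qquad F_{ij}=D_{i,j}-\tau,\qquad D_{i,j+1}=Q\tau.
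\]
The numbers $e(F_{ij})$ are known from Step 3, so this recursion recovers every $F_{ij}$ with $O(n^2)$ gates.

\textbf{Step 6:} Removing the ideal gates. The circuit has $S=O(n^2\log^3n)$ gates. All keys and queries are $O(n^2)$, including those that are not integers. By the bounds in Step 1 and Lemma \ref{lm:lookup}, there are $K=n^{O(1)}$ and $H=(n/\eps)^{O(1)}$ such that, for every soft step and every input in $\QQ_n$:
\begin{itemize}
\item all constants and intermediate quantities have modulus at most $H$;
\item all arguments of $\theta$ lie in $[-K,K]$;
\item apart from a fixed set of $O(n^2)$ gates, the $O(n^2\log n)$ transcendental gates have arguments of modulus at most $K$.
\end{itemize}
Let $\nu=C_0n^4$. Take $\Theta$ from Lemma \ref{lm:elem}, and choose the soft step $\theta$ that agrees with $\Theta$ on $(0,1)$. Then $|\theta-\Theta|\leq2^{-\nu}$ on $[-K,K]$. Replace every gate $\theta$ by $\Theta$. Replace the transcendental gates by the circuits of Lemma \ref{lm:elem}, using the range $K+1$ or $H+1$ for $e$, as appropriate.

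Compare the two circuits gate by gate. If all previous errors are at most $d\leq1/8$, the next error is at most $\Lambda d+2^{-\nu}$, where $2\leq\Lambda=(HK\nu)^{O(1)}$. For a gate $\theta$, this uses only the Lipschitz constant of $\Theta$. Since $\ell\leq n$, we have $S\log\Lambda=O(n^4+n^3\log C_0)$. So for large $C_0$, induction shows that all errors are at most $\Lambda^S2^{-\nu}\leq\eps/4\leq1/8$. By \eqref{eq:F}, the final error is at most $\eps$.

The gates $\theta$ now cost $O(\log n)$ each. The transcendental gates cost $O(\log^3n)$ each, except for $O(n^2)$ of them, which cost $O(\ell+\log^3n)$. The total is $O(n^2(\ell+\log^4n))$. The statement on networks follows from Remark \ref{rm:compile}, applied to the circuit for $\eps/2$.
\end{proof}

\section{Proof of Lemma \ref{lm:bit}}\label{app:bit}

\begin{proof}
Let $T$ have rank $r=R_\delta(n)$ and error less than $\delta$. After a small perturbation, its decomposition has rational coefficients. We have $r\geq n^2$, since otherwise $T(A,\mathrm I_n)=0$ for some $A$ with $|A|_\infty=1$.

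Put $E(A,B)=T(A,B)-AB$. Measure a bilinear map by the largest sum of the moduli of the coefficients of one output. This norm is multiplicative under tensor products, and $\|E\|\leq n^4\delta\leq\sqrt\delta$ and $\|T\|\leq2n$.

The product of $n^k\times n^k$ matrices is $(T-E)^{\otimes k}$. Expand it into $2^k$ terms, and discard those with more than $k/\log n$ factors $E$. The discarded part has norm at most
\[
2^k(2n)^k\delta^{k/(2\log n)}\leq(4/n^3)^k\leq2^{-k}.
\]
So for $k\geq2$ and entries in $\{0,1\}$, rounding the sum of the remaining terms gives the exact product.

The map $E$ has a trivial algorithm with $n^4$ products. Each remaining term therefore has an algorithm with at most $r^kn^{4k/\log n}=(16r)^k$ products. Every factor uses at least $n^2$ products, so the usual block recursion evaluates the term with $O(k(16r)^k)$ operations. After clearing denominators, these act on integers of $O(k)$ bits. Here the constants depend on $n$ and $T$, which are fixed. The total Boolean size is $(32r)^kk^{O(1)}$, and letting $k\to\infty$ gives $n^{\ob}\leq32r$.
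\end{proof}

\section{Proof of Theorem \ref{th:inv}}\label{app:inv}

\begin{proof}
For the upper bound, put $X_0=A^T$, $r_j=(1-\kappa^{-2})^{(3/2)^j}$ and $\xi_j=r_{j+1}/(6\kappa^2)$. With two multiplication networks, compute
\[
Y_j=AX_j+E_1,\qquad X_{j+1}=2X_j-(X_jY_j+E_2),\qquad\|E_1\|_2,\|E_2\|_2\leq\xi_j.
\]
We claim that $\|\mathrm I_n-AX_j\|_2\leq r_j$. This holds for $j=0$. If it holds for $j$, then $\|X_j\|_2\leq2\kappa$ and $\|Y_j\|_2\leq3$. So, after rescaling, networks with error $\xi_j/(6\kappa n)$ on $\QQ_n$ suffice. Moreover,
\[
\mathrm I_n-AX_{j+1}=(\mathrm I_n-AX_j)^2+AX_jE_1+AE_2,
\]
whose norm is at most $r_j^2+3\xi_j=r_{j+1}\big(\sqrt{r_j}+\frac1{2\kappa^2}\big)\leq r_{j+1}$.

Stop at the first $J$ with $r_J\leq\eps/\kappa$. Then $\|A^{-1}-X_J\|_2\leq\eps$, $J=O(\log(\kappa\ell))$ and $r_J\geq(\eps/\kappa)^{3/2}$. All the tolerances are at least $\eps'$, and $\sum_{j<J}\log(1/\xi_j)=O(\ell+J\log\kappa)$. Theorem \ref{th:circuit} and Remark \ref{rm:compile} now give \eqref{eq:inv}.

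For the lower bound, let $m=\lfloor n/3\rfloor$ and $(A,B)\in\QQ_m$. The matrix
\[
\frac12\begin{pmatrix}\mathrm I_m&-A/(2m)&0\\0&\mathrm I_m&-B/(2m)\\0&0&\mathrm I_m\end{pmatrix},
\]
padded with diagonal entries $1/2$, has singular values in $[1/4,3/4]$. Its inverse contains the block $AB/(2m^2)$. Since $2m^2\eps\leq\eps^{2/3}$, we get $\NN^{\rm inv}_\varrho(n,\kappa,\eps)\geq\NN_\varrho(m,\eps^{2/3})$, and Theorem \ref{th:main} applies.
\end{proof}

\end{document}
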